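# SHARP ORDER BARRIERS FOR THE NEWTON METHOD WITH ARBITRARY STEPSIZES AT CRITICAL SOLUTIONS OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

At a singular solution which is 2-regular in some direction from the null space of the Jacobian, overrelaxation can make the Newton method superlinearly convergent. We determine the worst-case limit of this kind of acceleration. We construct a polynomial system in six variables for which, from any starting point outside a two-dimensional subspace, no sequence of real stepsizes gives R-order above $\sqrt2$. For a quadratic variant, the barrier is $\sqrt[3]3$. Both bounds are sharp. Under standard smoothness assumptions, a globalized method satisfying the Armijo inequality at every iteration attains order $\sqrt2$ from an asymptotically dense starlike set. It attains order $\sqrt[3]3$ if the system is quadratic or the null space is one-dimensional.

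**Key words:** Newton method; critical solution; 2-regularity; overrelaxation; linesearch; R-order; lower bound.

**AMS subject classifications:** 65H10, 65H20.

## 1 Introduction

This paper concerns the equation

$$\Phi(u)=0, \tag{1.1}$$

with a smooth mapping $\Phi:\mathbb R^p\to\mathbb R^p$, and a solution $\bar u$ at which $\Phi'(\bar u)$ is singular. We study iterations of the form

$$\Phi(u^k)+\Phi'(u^k)v^k=0,\qquad u^{k+1}=u^k+\alpha_kv^k, \tag{1.2}$$

and ask how fast the stepsizes $\alpha_k\in\mathbb R$ can make them converge. Speed is measured by the R-order $\liminf_{k\to\infty}|\ln\|u^k-\bar u\||^{1/k}$.

Suppose that $\Phi$ is 2-regular at $\bar u$ in some direction from $\ker\Phi'(\bar u)$. Such solutions are critical in the terminology of [8]. Griewank [6] proved that unit steps then give linear convergence with ratio $1/2$ from a large starlike set.

Making every second or third stepsize close to 2 does better. This overrelaxation technique was developed by Griewank [5, 7], Decker, Keller and Kelley [2], and Kelley and Suresh [10]; see [13] for weaker smoothness assumptions. Under appropriate conditions, it gives 2-step superlinear or 3-step quadratic convergence [7, Theorems 4.2, 4.3]. The latter corresponds to R-order $\sqrt[3]2\approx1.26$.

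Fischer, Izmailov and Solodov [3] embedded overrelaxation in a linesearch algorithm, building on their analysis of the unit stepsize in [4]. Their experiments showed a moderate gain. They asked whether overrelaxation could be used in a better way, and doubted that a globalized version could be fully justified.

There is no evident limit to what a better rule could achieve. For $\Phi(x,y)=(x^2,y)$, the stepsizes 1 and 2 solve (1.1) exactly. In general, $p$ stepsizes supply as many parameters as there are equations. Moreover, a long step can leave the cone around $\ker\Phi'(\bar u)$ on which the usual estimates are valid. The difficulty of singular problems is already discussed in [5], but we are not aware of an earlier sharp order bound for unrestricted stepsizes.

Our main result, Theorem 3.1, is such a bound. For two explicit systems in $\mathbb R^6$, every bounded sequence (1.2) that does not start in the two-dimensional null space satisfies

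$$\min\{\|u^k-\bar u\|,\ \|\Phi(u^k)\|\}\ge\exp(-C\lambda^k)$$

for some $C>0$. Here $\lambda=\sqrt2\approx1.41$ for a quartic system, and $\lambda=\sqrt[3]3\approx1.44$ for a quadratic one. The stepsizes may have any sign and size, and may be chosen with full knowledge of $\Phi$ and $\bar u$.

Theorem 4.1 provides matching rates from an asymptotically dense starlike set: order $\sqrt2$ under the assumptions of [3, Theorem 2.1], and order $\sqrt[3]3$ if, in addition, $\Phi$ is quadratic. They are attained by the algorithm of [3] with only the first trial stepsize changed, so its global convergence guarantees are retained. Order $\sqrt[3]3$ is also attained whenever the null space is one-dimensional. In that case we prove optimality only among sequences that do not approach the singular set tangentially.

The barriers apply only to iterations of the form (1.2). They do not restrict methods that use other directions, such as Shamanskii-type schemes [9, 12], Newton–Anderson [1], or deflation [11].

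Section 2 collects the assumptions and local estimates. Section 3 contains the examples and lower bounds, and Section 4 the matching algorithm.

## 2 Preliminaries

Norms are Euclidean. The letters $c$ and $C$ denote positive constants whose values may change between occurrences.

We translate $\bar u$ to the origin and put $A=\Phi'(0)$, $H=\Phi''(0)$ and $K=\ker A$. Let $P$ and $\Pi$ be the orthogonal projectors onto $K^\perp$ and $(\operatorname{im}A)^\perp$, respectively. For a point $u$, write

$$y=Pu,\qquad x=u-y,\qquad r=\|u\|,\qquad s=\|y\|.$$

Indices and primes on $u$ are inherited by these symbols. Define

$$B(u):K\to(\operatorname{im}A)^\perp,\qquad B(u)\xi=\Pi H[u,\xi].$$

The mapping $\Phi$ is *2-regular* at $0$ in a direction $d$ if $B(d)$ is invertible. We use two assumptions, the first being that of [3, Theorem 2.1].

**(A1)** The mapping $\Phi$ is twice differentiable near the singular solution $0$, $\Phi''(u)-H=O(r)$, and $B(\bar v)$ is invertible for some $\bar v\in K$.

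**(A2)** Either $\dim K=1$, or $\Phi''(u)-H=O(r^2)$.

Quadratic mappings satisfy (A2). Put $\nu=2$ if $\Phi''(u)-H=O(r^2)$, and $\nu=1$ otherwise. When $B(u)$ is invertible, let

$$\pi(u)=\tfrac12B(u)^{-1}\Pi H[u,u]\in K.$$

The following estimates are standard (cf. [6, 2, 8]). We prove them in the form needed below.

**Lemma 2.1** *Assume (A1), and let $D$ be a compact set of unit directions of 2-regularity. For all small $u\ne0$ with $u/r\in D$, the matrix $\Phi'(u)$ is invertible. With $v=-\Phi'(u)^{-1}\Phi(u)$, the following hold uniformly in such $u$ and in $f\in\mathbb R^p$:*

$$\Phi'(u)^{-1}f=O(\|f\|+\|\Pi f\|/r),\qquad P\Phi'(u)^{-1}f=O(\|f\|), \tag{2.1}$$

$$v=-x/2-y+z,\qquad z=O(s+r^{1+\nu}),\qquad Pz=O(rs+r^3), \tag{2.2}$$

$$u+v=\pi(u)+O(r^2), \tag{2.3}$$

$$\Phi(u)=\tfrac12H[u,u]+O(s+r^3),\qquad \Phi(u+v)=\tfrac18H[u,u]+O(rs+r^3). \tag{2.4}$$

*If $s/r$ is also small enough, then*

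$$\|H[u,u]\|\ge cr^2,\qquad \|\Phi(u)\|\ge cr^2. \tag{2.5}$$

**Proof.** We have

$$\Phi(u)=Au+\tfrac12H[u,u]+O(r^{2+\nu}),\qquad \Phi'(u)=A+H[u,\cdot]+O(r^{1+\nu}). \tag{2.6}$$

If $\Phi'(u)w=f$, then

$$APw=f+O(r\|w\|),\qquad B(u)(w-Pw)=\Pi f+O(r\|Pw\|+r^2\|w\|).$$

Therefore $\|Pw\|\le C(\|f\|+r\|w\|)$ and $\|w-Pw\|\le C(\|\Pi f\|/r+\|Pw\|+r\|w\|)$. For small $r$, this gives invertibility and (2.1).

By (2.6),

$$\Phi'(u)z=\Phi'(u)(x/2+y)-\Phi(u)=\tfrac12H[u,y]+O(r^{2+\nu}),$$

so (2.1) yields (2.2). Similarly,

$$\Phi'(u)(u+v-\pi(u))=\tfrac12H[u,u]-H[u,\pi(u)]+O(r^3).$$

The right-hand side is $O(r^2)$ and its image under $\Pi$ is $O(r^3)$, which gives (2.3).

Since $u+v=u/2+O(s+r^2)$ and $A(u+v)=APz$, (2.4) follows from (2.6). Finally, (2.5) follows from $\Pi H[u,u]=B(u)x+O(rs)$ and $\Pi\Phi(u)=\frac12\Pi H[u,u]+O(r^3)$. ∎

We also need Algorithm 3.1 and Theorem 3.1 of [3]. Let $\varphi=\frac12\|\Phi\|^2$.

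**Algorithm 2.1** Fix $M,\tau>0$, $\sigma,\theta\in(0,1)$ and $u^0\in\mathbb R^p$. For $k=0,1,\dots$, do the following.

1. Terminate if $u^k$ solves (1.1).
2. Seek a solution $v^k$ of the linear system in (1.2). If there is none, or if $\|v^k\|>\max\{M,\|\Phi(u^k)\|^{-\tau}\}$, go to Step 4.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|, \tag{2.7}$$
and go to Step 5.
4. Put $v^k=-\varphi'(u^k)$, and terminate if $v^k=0$. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that $\varphi(u^k+\alpha v^k)\le\varphi(u^k)-\sigma\alpha\|v^k\|^2$.
5. Put $u^{k+1}=u^k+\alpha_kv^k$.

**Theorem 2.1** ([3]) *Let $\Phi$ be continuously differentiable. Algorithm 2.1 either terminates at a stationary point of $\varphi$, or generates a sequence whose accumulation points are all stationary for $\varphi$. If the Newton direction is used along an infinite convergent subsequence, then $\Phi(u^k)\to0$.*

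## 3 Examples and order barriers

Identify $\mathbb R^4$ with the quaternions $\mathbb H$, whose norm is multiplicative. For $x\in\mathbb R^2$, put $q(x)=x_1\mathbf i+x_2\mathbf j$. For $u=(x,y)\in\mathbb R^2\times\mathbb H$, define

$$\Phi(u)=\begin{pmatrix}x_1^2+\|y\|^2\\ x_2^2-\|y\|^2+g(x_1)\\ (1+q(x))\,y\end{pmatrix}. \tag{3.1}$$

We consider two cases:

$$g(t)=0,\quad\lambda=\sqrt[3]3;\qquad\text{or}\qquad g(t)=t^3+t^4,\quad\lambda=\sqrt2. \tag{3.2}$$

In both, $0$ is the only solution, $K=\{y=0\}$, and $B(u)=\operatorname{diag}(2x_1,2x_2)$. Thus (A1) holds, and the notation agrees with Section 2.

**Theorem 3.1** *Let $\Phi$ and $\lambda$ be given by (3.1), (3.2). For every $R\ge1$ there exists $c>0$ with the following property. If $u^0,\dots,u^k$ have norms at most $R$ and satisfy (1.2) with arbitrary real stepsizes, then*

$$\min\{\|u^k\|,\|\Phi(u^k)\|\}\ \ge\ \|y^k\|\ \ge\ \bigl(c\|y^0\|\bigr)^{3\lambda^k}. \tag{3.3}$$

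*In particular, if $y^0\neq0$, no sequence (1.2) converges to the solution with R-order greater than $\lambda$.*

If the Jacobian at some iterate is singular, any solution of the Newton system is allowed.

Each part of (3.1) has a purpose. The quaternion factor rotates $y$, so a real stepsize cannot annihilate it. The opposite signs of $\|y\|^2$ keep this rotation from degenerating, even far from $K$. The first equation prevents a step near 1 from making $x_1$ much smaller than the previous $y$. The cubic term then limits the gain from the following long step.

The next lemma quantifies these effects. Given $\delta>0$, we say that a step $u^+=u+\alpha v$ along a Newton direction has *type N* if $r\le\delta$ and $|\alpha-1|\le1/2$. All other steps have *type O*.

**Lemma 3.1** *For every $R\ge1$ there exist $\delta\in(0,1/4]$ and $c>0$ such that the following hold whenever $r,r^+\le R$ and $s>0$.*

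*(a) A step of type O satisfies $s^+\ge cs$.*

*(b) A step of type N satisfies $|x_1^+|\ge c\max\{|x_1|,s\}$, $r^+\ge cr$ and $s^+\ge csr^+$.*

*(c) If $g(t)=t^3+t^4$, a step of type O with $r\le\delta$ satisfies $r^2r^+\ge cx_1^4$.*

**Proof.** Constants depend only on $R$. Write $v=(\xi,w)$. The last block of the Newton system gives

$$w=-\bigl(1+(1+q(x))^{-1}q(\xi)\bigr)y. \tag{3.4}$$

Hence $(1+q(x))y^+=\bigl(1-\alpha+q((1-\alpha)x-\alpha\xi)\bigr)y$. Since the values of $q$ are purely imaginary,

$$s^+=s\left(\frac{(1-\alpha)^2+\|(1-\alpha)x-\alpha\xi\|^2}{1+\|x\|^2}\right)^{1/2}\ge cs\bigl(|1-\alpha|+|\alpha|\,\|\xi\|\bigr). \tag{3.5}$$

The real part of $(1+q(x))^{-1}q(\xi)$ is $\langle x,\xi\rangle/(1+\|x\|^2)$. Substituting (3.4) into the other two Newton equations therefore gives

$$2x_1\xi_1=S-x_1^2,\qquad 2x_2\xi_2=-T-x_2^2, \tag{3.6}$$

where

$$S=s^2\left(1+\frac{2\langle x,\xi\rangle}{1+\|x\|^2}\right),\qquad T=S+g(x_1)+g'(x_1)\xi_1.$$

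Consequently,

$$x_1x_1^+=(1-\alpha/2)x_1^2+\alpha S/2,\qquad x_2x_2^+=(1-\alpha/2)x_2^2-\alpha T/2. \tag{3.7}$$

By (3.6), both $x_1^2-s^2$ and $x_2^2+s^2+g(x_1)$ are $O(r\|\xi\|)$. Their sum is at least $\frac34\|x\|^2$, because $t^2+g(t)\ge\frac34t^2$. So $\|x\|^2$, and then $s^2$, are $O(r\|\xi\|)$. This proves

$$\|\xi\|\ge cr. \tag{3.8}$$

Let $h$ be the polynomial $g'(t)/t$, so that $h(t)=O(|t|)$. The first equation in (3.6) yields

$$T=S(1+h(x_1)/2)+g(x_1)-x_1^2h(x_1)/2. \tag{3.9}$$

Thus $2\langle x,\xi\rangle=S-T-\|x\|^2=O(r|S|+r^2)$, and $S=s^2+O(s^2r|S|+s^2r^2)$. We can therefore fix $\delta\le1/4$ such that

$$s^2/2\le S\le2s^2,\qquad |T|\le3s^2+x_1^2\qquad\text{whenever }r\le\delta. \tag{3.10}$$

*Proof of (a).* If $|1-\alpha|>1/2$, use (3.5). Otherwise $\alpha\ge1/2$ and $r>\delta$, and we use (3.5) together with (3.8).

*Proof of (b).* Put $\mu=\max\{|x_1|,s\}$. Since $S>0$, (3.6) implies $x_1\neq0$. Both terms in the first formula of (3.7) are positive, so

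$$|x_1^+|\ge\tfrac14\bigl(|x_1|+S/|x_1|\bigr)\ge\mu/4.$$

If $|x_2|\le4\mu$, this already gives $r^+\ge cr$. If $|x_2|>4\mu$, then (3.7) and (3.10) give

$$x_2x_2^+\ge x_2^2/4-3\mu^2\ge x_2^2/16,$$

and again $r^+\ge cr$. Finally, (3.4) and (3.8) imply

$$r^+\le r+\tfrac32\bigl(\|\xi\|+s(1+\|\xi\|)\bigr)\le C\|\xi\|.$$

Now (3.5) yields $s^+\ge csr^+$.

*Proof of (c).* By (a), $s\le Cr^+$. If $|x_1|\le s$, then $x_1^4\le r^2s\le Cr^2r^+$. So suppose $s<|x_1|$.

If $|\alpha|\le1/2$, then (3.7) and (3.10) give $x_1x_1^+\ge x_1^2/4$. Hence $x_1^4\le r^2|x_1|\le4r^2r^+$.

If $|\alpha|>1/2$, we eliminate $1-\alpha/2$ from (3.7) and use (3.9):

$$x_1x_2(x_2x_1^+-x_1x_2^+)=\frac\alpha2(Sx_2^2+Tx_1^2)=\frac\alpha2\Bigl(-x_1^5\bigl(\tfrac12+x_1\bigr)+O(s^2r^2)\Bigr).$$

The left-hand side has modulus at most $|x_1|r^2r^+$. Since $|x_1|\le1/4$ and $s^2\le C|x_1|r^+$, we obtain $|x_1|^5\le C|x_1|r^2r^+$. ∎

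**Proof of Theorem 3.1.** The first inequality in (3.3) holds because $\|1+q(x)\|\ge1$. For the second, we may assume $s_0>0$. By Lemma 3.1, all $s_j$ are then positive. Put

$$a_j=\ln(R/s_j),\qquad b_j=\ln(R/r_j),\qquad V_j=3a_j+b_j.$$

Then $0\le b_j\le a_j$, and the lemma gives

$$\begin{aligned}&a_{j+1}\le a_j+C&&\text{for type O},\\ &a_{j+1}\le a_j+b_{j+1}+C,\quad b_{j+1}\le b_j+C&&\text{for type N}.\end{aligned} \tag{3.11}$$

Cut the sequence after each step of type O. A *complete block* consists of $n\ge0$ steps of type N followed by one of type O. There may also be a final incomplete block of $n\geq1$ steps of type N.

For a block of either kind leading from $u^i$ to $u^l$, (3.11) gives $a_l\le a_i+nb_i+C(n+1)^2$. For $n\ge1$ we have

$$(n+1)V_i-4(a_i+nb_i)=(3n-1)(a_i-b_i)\ge0,$$

while for $n=0$ we use $4a_i\le\frac43V_i$. Since $V_l\le4a_l$, it follows that

$$V_l\le\max\{4/3,\,n+1\}\,V_i+C(n+1)^2. \tag{3.12}$$

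We claim that every complete block satisfies

$$V_l\le\lambda^{l-i}V_i+C(l-i)^2. \tag{3.13}$$

The factor $\max\{4/3,n+1\}$ is at most $3^{(n+1)/3}$ for all $n\ge0$, and at most $2^{(n+1)/2}$ for all $n\ne2$. So only the case $g(t)=t^3+t^4$, $n=2$, $l=i+3$ remains.

In this case,

$$a_l\le a_i+b_i+b_{i+2}+C,\qquad b_l\le4a_i-2b_{i+2}+C. \tag{3.14}$$

The first inequality follows from (3.11). For the second, two applications of Lemma 3.1(b) show that the first coordinate of $u^{i+2}$ has modulus at least $cs_i$. If $r_{i+2}\le\delta$, Lemma 3.1(c) now gives the inequality. If $r_{i+2}>\delta$, then $b_{i+2}\le C$, and it follows from $b_l\le a_l\le2a_i+C$.

Combining (3.14) with $b_{i+2}\le b_i+C$ and $b_i\le a_i$, we get

$$V_l\le7a_i+3b_i+b_{i+2}+C\le7a_i+4b_i+C\le\tfrac{11}4V_i+C.$$

Since $11/4<2^{3/2}$, (3.13) is proved.

By (3.13), each complete block satisfies $\lambda^{-l}V_l\le\lambda^{-i}V_i+Cl^2\lambda^{-l}$. The series $\sum l^2\lambda^{-l}$ converges, so $V_l\le\lambda^l(V_0+C)$ at the end of every complete block. For an incomplete block, use (3.12) and $n+1\le2\lambda^n$. In all cases $V_k\le2\lambda^k(V_0+C)$.

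Since $3a_k\le V_k$ and $V_0\le4a_0$, we conclude that $a_k\le3\lambda^k(a_0+C)$. This gives (3.3). The last assertion follows because convergent sequences are bounded. ∎

**Remark 3.1** Appending equations $z^2=0$ or $z=0$ in new scalar variables preserves (A1) and decouples the Newton system. Both barriers therefore occur for every corank at least 2 and every rank at least 4. Estimate (3.3) also covers the extrapolated points $u^{k-1}+2v^{k-1}$ of [3] that have norm at most $R$: take $\alpha_{k-1}=2$.

For corank one we have a more restricted result.

**Proposition 3.1** *Let $\Phi(x,y)=(x^2,(1+\mathbf ix)y)$ on $\mathbb R\times\mathbb C$. For every $R\ge1$ and $\eta\in(0,1)$ there exists $c>0$ such that (3.3) holds with $\lambda=\sqrt[3]3$ for all sequences (1.2) satisfying $\|u^j\|\le R$ and $|x^j|\ge\eta\|u^j\|$ for $j\le k$.*

**Proof.** If $y\neq0$, then $x\ne0$, and a step gives

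$$x^+=(1-\alpha/2)x,\qquad(1+\mathbf ix)y^+=\bigl(1-\alpha+\mathbf i(1-\alpha/2)x\bigr)y.$$

If $|\alpha-1|>1/2$, then $s^+\ge cs$. Otherwise $cr\le r^+\le Cr$ and $s^+\ge cs|x|\ge csr^+$. So (3.11) holds with these two cases as types O and N. For $\lambda=\sqrt[3]3$, the proof of Theorem 3.1 uses nothing else. ∎

The angle restriction cannot be dropped in this example: taking $\alpha_0\neq2$ close to 2 and $\alpha_1=1$ makes $u^2$ arbitrarily small. We do not determine the barrier for unrestricted sequences in corank one.

## 4 Overrelaxation of optimal order, and globalization

We use cycles of $m\in\{2,3\}$ steps: one long step followed by $m-1$ unit steps. These patterns, and the idea of stopping the long step slightly short of the solution, come from [5, 7, 2, 10]. We add a logarithmic margin, a correction of the value 2, and a choice among three margins which ensures that the next unit step passes the Armijo test.

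Let $\Phi'(u)$ be invertible, let $v$ be the Newton direction at $u$, and suppose $t=\|v\|\in(0,1)$. Put

$$\Delta=\Phi(u+(2+t)v)-\Phi(u+(2-t)v),$$

$$\bar\alpha=\begin{cases}2&\text{if }m=2,\\ 2+t^{-3}\langle v,\Phi'(u)^{-1}\Delta\rangle&\text{if }m=3,\end{cases}\qquad \varepsilon_0=t^{m-1}\ln(1/t).$$

Define the trial stepsize by

$$\hat\alpha=\bar\alpha-\varepsilon,\quad\text{where }\varepsilon\in\{\varepsilon_0,4\varepsilon_0,16\varepsilon_0\}\text{ maximizes }\frac{\|\Phi(u+(\bar\alpha-\varepsilon)v)\|}{\varepsilon^2}. \tag{4.1}$$

This takes at most five values of $\Phi$ and, for $m=3$, one more solve with the current Jacobian.

**Algorithm 4.1** Fix $m\in\{2,3\}$. Run Algorithm 2.1 with $\sigma\in(0,1/2)$, inserting the following test at the beginning of Step 3. Check whether:

1. $k\ge2$, and iterations $k-2$ and $k-1$ used Newton directions;
2. $\alpha_{k-1}=1$ and $\alpha_{k-2}\ge1$, with $\alpha_{k-2}=1$ if $m=3$;
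3. $\Phi'(u^k)$ is invertible and $\|\Phi(u^k)\|\le\|v^k\|^{3/2}<1$.

If all three conditions hold, compute $\hat\alpha$ by (4.1) at $u^k$. If $\hat\alpha>1$ and $\hat\alpha$ satisfies (2.7), put $\alpha_k=\hat\alpha$ and go to Step 5. In every other case, carry out Step 3 unchanged.

**Proposition 4.1** *Theorem 2.1 remains valid for Algorithm 4.1. Near a nonsingular solution, the iterations of the two algorithms coincide.*

**Proof.** The residual never increases. If $\hat\alpha$ is accepted infinitely often, (2.7) gives $\Phi(u^k)\to0$, and all assertions follow. Otherwise, a tail of the run is a run of Algorithm 2.1. Near a nonsingular solution, $\|v^k\|=O(\|\Phi(u^k)\|)$ is small, so condition 3 fails. ∎

**Theorem 4.1** *Assume (A1). Let $m=2$, or let $m=3$ and assume also (A2). Put $\lambda=m^{1/m}$. There is an open dense subset $G$ of the unit sphere such that, for each $d\in G$, there exist $\rho(d)\in(0,1)$ and $c(d)>0$ with the following property. If $u^0=r_0d$ with $0<r_0\le\rho(d)$, then Algorithm 4.1 uses only Newton directions, and*

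$$\|u^k\|\le\|u^0\|^{\,c(d)\lambda^k}\qquad\text{for all }k. \tag{4.2}$$

These starting points form a set that is starlike with respect to the solution and asymptotically dense in the sense of [3]: it contains an initial segment of every ray from an open dense set of directions.

We first analyze one cycle. Call a point $u$ with $0<r<1$ *prepared* if

$$s\le r^mL^{m-5/2},\qquad\text{where }L=\ln(1/r).$$

**Lemma 4.1** *Under the assumptions of Theorem 4.1, let $\hat d$ be a unit vector and let $\eta>0$ be such that $B$ is invertible on $D=\{d:\|d\|=1,\ \|d-\hat d\|\le2\eta\}$. Suppose that $u=u^k$ is prepared, $\|u/r-\hat d\|\le\eta$, and conditions 1 and 2 hold at iteration $k$.*

*If $r$ is small enough, the algorithm takes a Newton step with stepsize $\hat\alpha>1$, followed by $m-1$ unit Newton steps. The point $u^{k+m}$ is prepared, and*

$$cr^mL\le r_{k+j}\le Cr^mL\quad(1\le j\le m),\qquad\left\|\frac{u^{k+m}}{r_{k+m}}-\frac ur\right\|\le CL^{-1/2}. \tag{4.3}$$

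*The constants and the threshold for $r$ do not depend on $u$ or $k$.*

**Proof.** All estimates below are uniform as $r\to0$. Put $E=r^mL^{1/2}$. Then $s\le E$ and $s=o(r^2)$. By Lemma 2.1,

$$v=-u/2+O(r^2),\qquad Pv=O(s+r^3),\qquad cr^2\le\|\Phi(u)\|\le Cr^2.$$

So condition 3 holds. The length test in Step 2 is passed here and below, because the Newton directions are small.

*Accuracy of $\bar\alpha$.* We claim that

$$u+\bar\alpha v=O(E),\qquad\bar\alpha=2+o(1). \tag{4.4}$$

For $m=2$ this is immediate. For $m=3$, there exists $\alpha^*=2+O(r)$ with $u+\alpha^*v=O(E)$. Indeed, if $\nu=2$, then (2.2) allows $\alpha^*=2$. If $\dim K=1$, choose $\alpha^*$ to annihilate the $K$-component of $u+\alpha^*v$. Then $\alpha^*=2+O(r)$, and the remaining component is $y+\alpha^*Pv=O(E)$.

The points $u+(2\pm t)v$ are $O(r^2)$, so (2.6) gives

$$\frac\Delta{2t}=Av+H[u+2v,v]+O(r^5)=Av+(2-\alpha^*)H[v,v]+O(rE).$$

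Moreover, $Av=O(E)$ and

$$H[v,v]=-\tfrac12H[u,v]+O(r^3)=-\tfrac12\Phi'(u)v+O(E).$$

Hence $\Delta/t=(\alpha^*-2)\Phi'(u)v+2Av+O(rE)$. Since $\Pi A=0$, (2.1) yields

$$\Phi'(u)^{-1}\Delta/t=(\alpha^*-2)v+O(E).$$

Thus $\bar\alpha=\alpha^*+O(E/r)$, which proves (4.4).

*The long step.* By (4.4), $u'=u+\hat\alpha v=-\varepsilon v+O(E)$, and $\varepsilon t$ has exact order $r^mL$. Also $s'=O(s+r^3)$. Therefore

$$r'=\varepsilon t\,(1+O(L^{-1/2})),\qquad\frac{u'}{r'}=\frac ur+O(L^{-1/2}),\qquad\frac{s'}{r'}=O(L^{m-7/2}). \tag{4.5}$$

We have $\Phi(u')=O(s'+r'^2)=o(r^2)$, while $\hat\alpha\to2$ and $\sigma<1/2$. So $\hat\alpha$ is accepted. By (4.5), all of Lemma 2.1 applies at $u'$.

*The first unit step.* Put $f(e)=\Phi(u+(\bar\alpha-e)v)$. At the three candidates in (4.1), $f$ agrees up to $O((\varepsilon_0t)^3)$ with a quadratic polynomial in $e$ whose leading coefficient is $\frac12H[v,v]$. Taking the second divided difference gives

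$$\frac{f(\varepsilon_0)}{45}-\frac{f(4\varepsilon_0)}{36}+\frac{f(16\varepsilon_0)}{180}=\frac{\varepsilon_0^2}2H[v,v]+O((\varepsilon_0t)^3).$$

By the choice of $\varepsilon$, the left-hand side has norm at most

$$\left(\frac1{45}+\frac{16}{36}+\frac{256}{180}\right)\frac{\varepsilon_0^2}{\varepsilon^2}\|\Phi(u')\|=\frac{17}9\,\frac{\varepsilon_0^2}{\varepsilon^2}\|\Phi(u')\|.$$

Now $\|H[v,v]\|\ge ct^2$ by (2.5), and $H[u',u']=\varepsilon^2H[v,v]+o(\varepsilon^2t^2)$. Consequently,

$$\|\Phi(u')\|\ge(9/34+o(1))\|H[u',u']\|.$$

Let $u''$ be the result of a unit Newton step from $u'$. By (2.4), (2.5) and $s'=o(r')$,

$$\|\Phi(u'')\|=(1/8+o(1))\|H[u',u']\|\le(17/36+o(1))\|\Phi(u')\|.$$

Condition 2 fails at iteration $k+1$, and $17/36<1-\sigma$. So $u^{k+2}=u''$. By (2.2) and (4.5),

$$u''=u'/2+O(r'L^{-1/2}),\qquad s''=O(r''^2L^{m-7/2}). \tag{4.6}$$

If $m=2$, then $\ln(1/r'')\le2L$, so $u''$ is prepared, and (4.3) follows.

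*The second unit step.* If $m=3$, condition 2 also fails at iteration $k+2$. By (4.6), $s''=o(r''^2)$. Hence (2.4) and (2.5) show that the unit step multiplies the residual by $1/4+o(1)$, and it is accepted. By (2.2), $u^{k+3}=u''/2+O(r''^2)$ and $s_{k+3}=O(r_{k+3}^3)$. So $u^{k+3}$ is prepared, and (4.3) holds. ∎

**Proof of Theorem 4.1.** Let $G$ consist of the unit vectors $d$ for which $B(d)$ and $B(\pi(d))$ are invertible, with the additional requirement $d\notin K$ if $K\ne\mathbb R^p$. In fixed bases, $\det B(u)$ and $\det B(\pi(u))$ are homogeneous rational functions. Both are nonzero at $\bar v$, because $\pi(\bar v)=\bar v/2$. Hence $G$ is open and dense.

Fix $d\in G$, put $\hat d=\pi(d)/\|\pi(d)\|$, and choose $\eta$ and $D$ as in Lemma 4.1. We apply Lemma 2.1 to $D\cup\{d\}$. Constants may depend on $d$, and $r_0$ is taken sufficiently small.

*Reaching a prepared point.* The first unit step is accepted. Indeed, if $K\ne\mathbb R^p$, it reduces the residual from exact order $r_0$ to $O(r_0^2)$. If $K=\mathbb R^p$, it multiplies the residual by $1/4+o(1)$. By (2.3),

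$$u^1=r_0\pi(d)+O(r_0^2),\qquad s_1\le\Gamma r_1^2$$

for some constant $\Gamma$.

Consider any small $u$ with $u/r\in D$ and $\gamma:=s/r^2\le\Gamma+1$. Then $v=-u/2+O(r^2)$, and

$$\Phi(u+\alpha v)=(1-\alpha)\Phi(u)+O(\alpha^2r^2)\qquad(0\le\alpha\le1).$$

By (2.5), backtracking returns $\alpha\ge\beta$ for some constant $\beta\in(0,1]$. By (2.2), the new value of $\gamma$ satisfies

$$\gamma^+\le\frac{1-\alpha}{(1-\alpha/2)^2}\,\gamma+O(r)\le(1-\beta^2/4)\gamma+O(r).$$

Furthermore, by (2.4) and (2.5), there is $\bar\gamma>0$ such that $\alpha=1$ whenever $\gamma\le\bar\gamma$.

Fix $n_0\geq 1$ with $\Gamma(1-\beta^2/4)^{n_0-1}\le\bar\gamma/2$, and consider the run of Algorithm 2.1 from $u^0$. For $1\le k\le n_0+2$, induction gives

$$u^k=\kappa_kr_0\pi(d)+O(r_0^2),\qquad\gamma_k\le\Gamma(1-\beta^2/4)^{k-1}+O(r_0),$$

with $2^{1-k}\le\kappa_k\le1$. Hence this run has $\alpha_{n_0}=\alpha_{n_0+1}=1$.

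Let $k_0\le n_0+2$ be the first index $k_0\ge2$ with $\alpha_{k_0-2}=\alpha_{k_0-1}=1$. Conditions 1 and 2 first hold together at $k_0$, so both algorithms generate the same points $u^0,\dots,u^{k_0}$. The last step is a unit step from a point with $s=O(r^2)$, so (2.2) gives $s_{k_0}=O(r_{k_0}^3)$. Thus $u^{k_0}$ is prepared, and its direction is $\hat d+O(r_0)$.

*Repeating the cycle.* Put $L_j=\ln(1/r_{k_0+jm})$. Each cycle of Lemma 4.1 ends at a prepared point at which conditions 1 and 2 hold. As long as the lemma applies, and provided $L_0$ is large,

$$L_{j+1}\ge mL_j-\ln L_j-C\ge mL_j(1-L_j^{-1/2})\ge\tfrac32L_j.$$

The partial sums of $\sum_jL_j^{-1/2}$ are therefore at most $6L_0^{-1/2}$. By (4.3), the directions at the ends of the cycles stay within $\eta$ of $\hat d$. By induction, the lemma applies to every cycle, and

$$L_j\ge m^jL_0\prod_{i<j}(1-L_i^{-1/2})\ge m^jL_0/2.$$

By (4.3), no iterate in a cycle has larger norm than the first. Also $r_k=O(r_0)$ for $k\le k_0\le n_0+2$. Hence $\ln(1/r_k)\ge c(d)\lambda^k\ln(1/r_0)$ for all $k$, which is (4.2). ∎

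We finally combine the two bounds.

**Corollary 4.1** *Let $\Phi$ and $\lambda$ be given by (3.1), (3.2), with $m=3$ in the quadratic case and $m=2$ in the quartic case. Fix a starting point as in Theorem 4.1 and $R\ge1$. As $\epsilon\to0$, Algorithm 4.1 first reaches $\|\Phi(u^k)\|\le\epsilon$ after*

$$\log_\lambda\ln(1/\epsilon)+O(1)$$

*iterations. No choice of real stepsizes in (1.2) keeping $\|u^k\|\le R$, even one depending on $\epsilon$, saves more than a bounded number of iterations.*

**Proof.** Since $G\cap K=\emptyset$, we have $y^0\ne0$. The lower bound follows from (3.3), whose constant does not depend on the stepsizes. The upper bound follows from (4.2) and $\Phi(u)=O(\|u\|)$. ∎
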